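# Understanding Where Stochastic Policy Gradient Converges under Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limits of softmax policy gradient with log-linear policies in finite discounted MDPs, for generic features and rewards and without any realizability assumption. *First*, we refine the committal rate into a pairwise rate, computed from a max-margin problem. With any learning rate $\eta t^{-\beta}$, $0<\beta<1$, on-policy stochastic policy gradient converges almost surely, either to a local maximizer or to a deterministic policy whose support vectors all have negative advantage. Each of these limits has positive probability from every initialization. This gives a necessary and sufficient condition for almost sure global convergence, together with the exact rate at deterministic limits. *Second*, the same condition governs the exact gradient flow from almost every initialization. *Third*, with a constant learning rate the condition remains necessary but is no longer sufficient. On a five-armed bandit that decaying learning rates solve almost surely, every constant learning rate can fail, even while sampling the best action infinitely often. *Finally*, we show that the condition is demanding: with Gaussian features and $K$ actions it requires dimension $K^2$, up to a logarithmic factor.

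## 1 Introduction

When does on-policy stochastic policy optimization find an optimal policy with probability one? Mei et al. [1] introduced the *committal rate*, which measures how quickly an algorithm commits to an action that is sampled forever. They proved that a committal rate of at most one on sub-optimal actions is necessary, and asked for a condition that is both necessary and sufficient.

For tabular softmax policy gradient (PG), the known results are positive. Exact gradients reach an optimal policy [2, 3]. Stochastic gradients do so with any constant learning rate in bandits [4] and finite-horizon MDPs [5].

Much less is known once parameters are shared. For bandits with linear features, Mei et al. [6] characterized the convergence of exact *natural* PG, and showed that softmax PG can fail with zero approximation error. Lin et al. [7] gave sufficient conditions for exact and stochastic softmax PG in bandits, in the form of sign constraints on inner products of feature differences. To our knowledge, no necessary and sufficient condition was known for softmax PG with linear features, even for exact gradients on a $K$-armed bandit.

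This paper gives such a condition for generic finite MDPs. Its contributions are the following.

- *First*, we identify all possible limits of stochastic softmax PG with decaying learning rates, and deduce the condition for almost sure global convergence (Section 3).
- *Second*, we prove the corresponding characterization for the exact gradient flow (Section 3).
- *Third*, we show that a constant learning rate keeps all the deterministic limits and can create new ones (Section 4).
- *Finally*, we apply the condition to realizable rewards, random features and ensembles (Section 5).

The support vector condition has a precedent in work on attention. Tarzanagh et al. [8] call a selection of tokens locally optimal if it outscores its support vector neighbors. They prove that deterministic gradient descent converges in the corresponding direction when started far out in a narrow cone around it, and that local regularization paths have no other limit directions. Our stable policies are the MDP version of their notion. As Wu et al. [9] point out, those results do not exclude other limits of the gradient dynamics. Excluding them, from arbitrary initializations and under on-policy noise, is the main work here. Section 4 shows that with constant learning rates other limits do occur.

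## 2 Understanding Policy Gradient with Log-linear Policies

Consider a finite MDP with states $\mathcal S$, $K\ge2$ actions, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. A bandit is the case of one state and $\gamma=0$. Throughout we make the following assumption, whose counterparts appear in [1].

**Assumption 1.** Rewards are random variables in $[0,1]$ with means $r(s,a)>0$, and $\min_s\mu(s)>0$.

Given features $x(s,a)\in\mathbb R^d$, the policy and the objective are
$$
\pi_\theta(a|s)\propto\exp\langle\theta,x(s,a)\rangle,\qquad J(\theta)=(1-\gamma)V^{\pi_\theta}(\mu).
$$
Directions orthogonal to all differences $x(s,a)-x(s,b)$ affect neither the policy nor the updates. We therefore restrict $\theta$ to the span of these differences and identify that span with $\mathbb R^d$. We write $Q^\pi$ and $A^\pi$ for the action value and advantage, and $\nu^\pi\ge(1-\gamma)\mu$ for the normalized discounted state distribution.

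### 2.1 Exact Gradient Setting

**Update 1** (Softmax PG, exact gradient flow). $\dot\theta_t=\nabla J(\theta_t)$.

### 2.2 On-policy Stochastic Gradient Setting

**Update 2** (Softmax PG, on-policy stochastic gradient). Write $\pi_t=\pi_{\theta_t}$. Sample $s_t\sim\nu^{\pi_t}$ and $a_t\sim\pi_t(\cdot|s_t)$. Observe $q_t\in[0,1/(1-\gamma)]$ with conditional mean $Q^{\pi_t}(s_t,a_t)$, and set
$$
\theta_{t+1}=\theta_t+\eta_t\hat g_t,\qquad \hat g_t=q_t\nabla\log\pi_t(a_t|s_t).
$$

One rollout with two independent geometric stopping times provides $(s_t,a_t,q_t)$. By the policy gradient theorem [10], $\hat g_t$ is unbiased for $\nabla J(\theta_t)$. For a tabular bandit with deterministic rewards, this is the stochastic softmax PG update of [1].

### 2.3 Why Refine the Committal Rate?

Let $\sigma$ be a deterministic policy. A *deviation* from $\sigma$ is a pair $j=(s,a)$ with $a\ne\sigma(s)$. We abbreviate $\pi(j)=\pi(a|s)$ and $A^\pi(j)=A^\pi(s,a)$, and put
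$$
z_j=x(s,\sigma(s))-x(s,a),\qquad m_j(\theta)=\langle\theta,z_j\rangle,\qquad e_j=e^{-m_j},\qquad Z=\sum_je_j .
$$
We call $\sigma$ *representable* if some $\theta$ makes all the margins $m_j$ positive.

Take a bandit with deterministic rewards, and sample a representable action forever with a small constant learning rate. Since $\|\sum_je_jz_j\|=\Theta(Z)$, a Taylor expansion gives $Z_{t+1}=Z_t-\Theta(Z_t^2/(1+Z_t))$, and hence $Z_t=\Theta(1/t)$. Every representable action thus has committal rate exactly one, whether or not the algorithm succeeds. The missing information is *which* actions receive the remaining probability.

## 3 Pairwise Committal Rates and Global Convergence

**Definition 1** (Pairwise committal rate). For a representable $\sigma$, let
$$
u_\sigma=\arg\min\{\|u\|:\langle u,z_j\rangle\ge1\text{ for all deviations }j\},\qquad \kappa(\sigma,j)=\langle u_\sigma,z_j\rangle .
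$$
The deviations with $\kappa(\sigma,j)=1$ are the *support vectors* of $\sigma$.

Sampling $\sigma$ forever turns PG into a form of logistic regression, whose iterates grow like $u_\sigma\log t$ [11]. One then expects deviation $j$ to have probability about $t^{-\kappa(\sigma,j)}$. This motivates the name and is not used in the proofs.

**Definition 2** (Stable policy). A representable $\sigma$ is *stable* if $A^\sigma(j)<0$ for every support vector $j$.

A stable policy may have many improving deviations, provided that all of them have $\kappa>1$.

**Assumption 2** (Nondegeneracy).

- **(N1)** $A^\sigma(j)\neq0$ for every deterministic $\sigma$ and every deviation $j$.
- **(N2)** For every deterministic $\sigma$ and every $v\ne0$ with $\min_j\langle v,z_j\rangle\ge0$, the vectors $z_j$ attaining the minimum are linearly independent. If $v$ lies in their span, none of its coefficients is zero.
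- **(N3)** The Hessian of $J$ is nonsingular at every stationary point.

**Proposition 1.** Fix the transition kernel, $\gamma$, $\mu$ and the feature dimension. Condition (N2) holds for tabular features and for Lebesgue almost all features. For all features, (N1) and (N3) hold for almost all mean rewards.

Let $T_t=1+\sum_{i<t}\eta_i$ and $J(\sigma)=(1-\gamma)V^\sigma(\mu)$. All proofs are in the appendix.

**Theorem 1** (Main theorem). Let Assumption 2 hold. Run Update 2 from any $\theta_1$ with $\eta_t=\eta t^{-\beta}$, where $\eta>0$ and $\beta\in(0,1)$.

**(i)** Almost surely, either $\theta_t$ converges to a local maximizer of $J$, or $\pi_t$ converges to a stable policy.

**(ii)** There are finitely many local maximizers and stable policies, and each is the limit with positive probability.

**(iii)** Almost surely on $\{\pi_t\to\sigma\}$, the sequence $\theta_t-u_\sigma\log T_t$ converges, and
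$$
\pi_t(j)=\Theta\big(T_t^{-\kappa(\sigma,j)}\big),\qquad J(\sigma)-J(\theta_t)=\frac{\|u_\sigma\|^2+o(1)}{T_t}.
$$

The set of possible limits does not depend on $\theta_1$, $\eta$, $\beta$ or the reward noise. The constant $\|u_\sigma\|^2$ depends only on $\sigma$ and the features.

Say that the features *preserve order* if for each $\theta$ there is a $v$ such that $\langle v,x(s,a)-x(s,b)\rangle>0$ whenever $Q^{\pi_\theta}(s,a)>Q^{\pi_\theta}(s,b)$. This covers linear $Q^\pi$ and the ordering condition of [6, 7]. Under (N1) the MDP has a unique optimal policy $\pi^*$.

**Corollary 1** (Necessary and sufficient condition). In the setting of Theorem 1, $J(\theta_t)\to\sup J$ almost surely if and only if every local maximizer and every stable policy has value $\sup J$. If the features preserve order, then $J$ has no stationary points, and $\pi_t\to\pi^*$ almost surely if and only if
$$
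\max_{\sigma\ne\pi^*\text{ representable}}\ \ \min_{j:\,A^\sigma(j)>0}\ \kappa(\sigma,j)\ \le\ 1. \tag{1}
$$

Condition (1) has the same threshold as the necessary condition of [1], applied to the improving deviations only. For three non-collinear features with $r(1)>r(2)>r(3)$, it reduces to $\langle x(2)-x(3),x(1)-x(3)\rangle>0$, the three-armed condition of [7].

**Theorem 2** (Exact gradients). Let Assumption 2 hold. For almost every initialization, Update 1 satisfies conclusions (i) and (iii) of Theorem 1, with $T_t=1+t$. Each local maximizer and each stable policy attracts a nonempty open set of initializations.

Hence the conditions of Corollary 1 also characterize global convergence of the flow from almost every initialization.

## 4 The Effect of Constant Learning Rates

### 4.1 Stable Policies Remain Limits

**Theorem 3.** Let (N2) hold and let $\sigma$ be stable. For every $\theta_1$ and every bounded deterministic sequence $\eta_t>0$ with $\sum_t\eta_t=\infty$, Update 2 satisfies $\Pr(\pi_t\to\sigma)>0$.

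In particular, under Assumption 2, condition (1) is necessary for almost sure convergence to $\pi^*$ with any constant learning rate.

### 4.2 Stochasticity Creates New Limits

One might expect the decay of the learning rate in Theorem 1 to be a technical convenience. It cannot be dropped.

**Theorem 4.** There is a five-armed bandit with the following properties. Its rewards are deterministic and affine in its features, and it satisfies Assumption 2 and condition (1). For every $\eta>0$ and $\delta>0$, there is a nonempty open set of initializations from which Update 2 with $\eta_t\equiv\eta$, with probability at least $1-\delta$, converges to the second-best action while sampling the best action infinitely often.

On this instance, exact gradients succeed from almost every initialization, and the learning rates $\eta t^{-\beta}$ succeed almost surely from every initialization.

With a constant learning rate, the best action repeatedly becomes the leading alternative and gains probability. Each time, a fluctuation of constant size hands the lead to a worse action, and the policy then commits further than before. A smaller $\eta$ makes such fluctuations rarer, but the time available for one to occur grows without bound.

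## 5 Feature Sensitivity and Ensemble Methods

### 5.1 Feature Sensitivity

Failures with realizable rewards were known from particular examples [6, 7]. The next result shows that they occur for essentially every choice of features whose convex hull is not a simplex.

**Theorem 5.** Consider a bandit whose features satisfy (N2), with $d\ge3$, and whose convex hull is not a simplex. There is a nonempty open set of affine rewards $r(a)=c+\langle v,x(a)\rangle$ for which a sub-optimal action is stable. For these rewards, Update 2 fails with positive probability from every initialization, for all the learning rates of Theorem 3.

Even representing every policy is far from enough.

**Theorem 6** (Random features). Fix $K\ge3$ distinct mean rewards. Draw the features independently from $N(0,I_d)$, with ambient dimension $d\ge K-1$. Let $p$ be the probability, over the features, that the algorithm of Theorem 1 converges almost surely to the best action. For an absolute constant $C$,
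$$
1-2K^2\exp\Big(-\frac{d-K+2}{8K^2}\Big)\ \le\ p\ \le\ C\Big(\frac d{K^2}\Big)^{1/4}.
$$

As $K\to\infty$, we get $p\to0$ if $d=o(K^2)$ and $p\to1$ if $d\ge17K^2\log K$. By comparison, $d=K-1$ already realizes every reward vector. The lower bound holds because in high dimension every deviation is a support vector, an effect known in classification and attention [12, 13].

### 5.2 Ensemble Methods

The ensemble idea of [1] extends to function approximation, with no realizability assumption.

**Corollary 2.** In the setting of Theorem 1, with probability at least $1-\delta$, one of $O(\log(1/\delta))$ independent runs satisfies $J(\theta_t)\to\sup J$. The implied constant depends on the instance, the initialization and the learning rates.

## 6 Discussions

### 6.1 The Proof Method

Near a deterministic policy, the gap $J(\sigma)-J(\theta)$ is approximately a sum of exponentials with coefficients of both signs. Analyses of classification [11, 14] rely on these coefficients being positive.

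We first show that cancellation in the sum cannot persist. Two Lyapunov functions then show that the rescaled probabilities $T_t\pi_t(j)$ converge to an equilibrium of a Lotka–Volterra system. The first function is related to the normalized margin of Lyu and Li [14]. The number of unstable directions at the equilibrium equals the number of improving deviations in its support. Sampling noise rules out unstable equilibria, by an argument in the spirit of Pemantle [15].

### 6.2 Scope

The results answer the question of [1] for softmax PG with generic linear features and polynomially decaying learning rates. They do not address arbitrary update rules. They are asymptotic and give no bound on the time spent on plateaus. Nondegeneracy excludes exact ties, and Assumption 1 requires an initial distribution with full support.

## 7 Conclusion and Future Work

With linear features, softmax PG in effect compares a deterministic policy only with its support vectors. This determines its limits, its rate, and whether it converges globally. For constant learning rates, Theorem 4 shows that a complete characterization must involve more than support vectors, and finding one remains open. Baselines, tied rewards and nonlinear policy classes are further open directions.

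# Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5. Appendix D contains two probabilistic lemmas.

We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ before the $t$-th sample. The positive constants $c,C$ may change from line to line. By Assumption 1, there is a $q_0>0$ such that $q_t\ge q_0$ has conditional probability bounded below, whichever pair is sampled.

## A Proofs for Pairwise Committal Rates (Section 3)

### A.1 Preliminaries

The objective is a smooth function of the policy, so $J$ has bounded first and second derivatives. Let
$$
\varepsilon(\theta)=\sum_s\big(1-\max_a\pi_\theta(a|s)\big).
$$
Since $\|\nabla\log\pi_\theta(a|s)\|\le C(1-\pi_\theta(a|s))$,
$$
\|\hat g_t\|\le C,\qquad \mathbb E_t\|\hat g_t\|+\mathbb E_t\|\hat g_t\|^2\le C\varepsilon(\theta_t). \tag{2}
$$
For every $\sigma$ we have $\varepsilon\le Z$. If $\sigma$ is greedy for $\pi_\theta$, then $e_j/K\le\pi_\theta(j)\le e_j$ and $\varepsilon\ge Z/K$.

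Because $\sum_a\pi(a|s)A^\pi(s,a)=0$, the policy gradient theorem reads
$$
\nabla J(\theta)=-\sum_{j=(s,a)}\nu^{\pi_\theta}(s)\,\pi_\theta(j)\,A^{\pi_\theta}(j)\,z_j. \tag{3}
$$
Put $L(\theta)=J(\sigma)-J(\theta)$ and $\Delta_j=-\nu^\sigma(s)A^\sigma(j)$. The performance difference lemma (see [2]) gives $L=-\sum_j\nu^{\pi_\theta}(s)\pi_\theta(j)A^\sigma(j)$. Hence $L=\Lambda(e)$, where $e=(e_j)_j$ and $\Lambda$ is smooth on a neighborhood of the nonnegative orthant, with $\Lambda(0)=0$ and $\partial_j\Lambda(0)=\Delta_j$. Where $Z$ is bounded,
$$
L=\sum_j\Delta_je_j+O(Z^2),\qquad \nabla J=\sum_je_j\,\partial_j\Lambda(e)\,z_j,\qquad \partial_j\Lambda(e)=\Delta_j+O(Z), \tag{4}
$$
and $L$, $\nabla L$ and $\nabla^2L$ are all $O(Z)$.

**Proof of Proposition 1.**

*(N1).* The advantage $A^\sigma(s,a)$ is linear in $r$, and the coefficient of $r(s,a)$ is one. It vanishes only on a hyperplane.

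*(N2).* Fix $\sigma$. The tuple $(z_j)$ is a surjective linear image of the features. So for almost all features, any at most $d$ of the $z_j$ are linearly independent and any $d+1$ are affinely independent. The minimizers $B$ in (N2) lie on an affine hyperplane, so $|B|\le d$ and they are linearly independent.

Let $m$ be the minimum and $G_B$ the Gram matrix of the minimizers. If $v$ is in their span, its coefficient vector is $mG_B^{-1}\mathbf 1$, and $m\ne0$ because $v\neq0$. Each entry of $G_B^{-1}\mathbf 1$ is a rational function of the features that is nonzero for orthonormal $z_j$. It is therefore nonzero almost everywhere.

For tabular features, all the $z_j$ are independent and $G_B$ has diagonal blocks $I+\mathbf 1\mathbf 1^\top$. So $G_B^{-1}\mathbf 1$ has positive entries.

*(N3).* Write $J(\theta)=\langle o(\theta),r\rangle$, where $o(\theta)(s,a)=\nu^{\pi_\theta}(s)\pi_\theta(a|s)$. The map $\theta\mapsto\pi_\theta$ is an immersion, and $\pi_\theta$ is a smooth function of $o(\theta)$. So $o$ is an immersion, and $(\theta,r)\mapsto Do(\theta)^\top r=\nabla J$ is a submersion. By the parametric transversality theorem, $0$ is a regular value of $\nabla J$ for almost every $r$. ∎

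**Lemma 1.** Under (N1) and (N2), there are $R_0,c>0$ such that $\|\nabla J(\theta)\|\ge c\,\varepsilon(\theta)$ whenever $\|\theta\|\ge R_0$.

*Proof.* Otherwise there are $\theta_n$ with $\|\theta_n\|\to\infty$ and $\nabla J(\theta_n)/\varepsilon(\theta_n)\to0$. Pass to a subsequence on which one $\sigma$ is greedy and
$$
\theta_n/\|\theta_n\|\to v,\qquad \pi_{\theta_n}\to\bar\pi,\qquad \pi_{\theta_n}(j)/\varepsilon(\theta_n)\to p_j .
$$
Then $\sum_jp_j=1$ and all $\langle v,z_j\rangle\ge0$. Moreover, $p_j>0$ only if $j$ minimizes $\langle v,z_j\rangle$. By (3) and (N2), $p_jA^{\bar\pi}(j)=0$ for all $j$.

Since $\bar\pi(j)$ is a multiple of $p_j$, also $\bar\pi(j)A^{\bar\pi}(j)=0$. Advantages average to zero and $\bar\pi(\sigma(s)|s)\ge1/K$, so $A^{\bar\pi}(s,\sigma(s))=0$ for all $s$. Thus $V^{\bar\pi}=V^\sigma$. Any $j$ with $p_j>0$ then has $A^\sigma(j)=0$, contradicting (N1). ∎

From now until the end of Appendix A.2, let $\eta_t=\eta t^{-\beta}$, $h_t=\eta_t\varepsilon(\theta_t)$ and $H_{k,n}=\sum_{k\le t<n}h_t$.

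**Lemma 2.** Almost surely, for all large $k$ and all $n>k$,
$$
\sum_{k\le t<n}\|\theta_{t+1}-\theta_t\|\le C(1+H_{k,n}). \tag{5}
$$
Let $\Phi$ have bounded first and second derivatives within a fixed distance of a set $\mathcal O$. Almost surely on the event that $\theta_t\in\mathcal O$ eventually,
$$
\Phi(\theta_n)-\Phi(\theta_k)=\sum_{k\le t<n}\eta_t\langle\nabla\Phi,\nabla J\rangle(\theta_t)+o(1)(1+H_{k,n}), \tag{6}
$$
where $o(1)\to0$ as $k\to\infty$, uniformly in $n>k$.

*Proof.* By (2), Lemma 5 applies to the centered step lengths, which gives (5). It also applies to $\eta_t\mathbb 1\{\theta_t\in\mathcal O\}\langle\nabla\Phi(\theta_t),\hat g_t-\nabla J(\theta_t)\rangle$. Finally, the second-order Taylor remainders sum to at most $C\eta_k\sum_t\|\theta_{t+1}-\theta_t\|$, which is $o(1)(1+H_{k,n})$ by (5). ∎

### A.2 Proof of Theorem 1

**First part. Either $\theta_t$ converges to a stationary point, or $\pi_t$ converges to a deterministic policy.**

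By Lemma 1 and (N3), there are finitely many stationary points. Let $\mathcal V$ be the finite set of their values and the values of the deterministic policies.

Let $I$ be a closed interval disjoint from $\mathcal V$. Then $\|\nabla J\|$ is bounded below on $J^{-1}(I)$. Indeed, a sequence with $\nabla J\to0$ either accumulates at a stationary point or, by Lemma 1, has $\varepsilon\to0$.

Apply (6) to $\Phi=J$, using $h_t\le C\eta_t$. During a late stay in $I$, the value $J(\theta_t)$ decreases by at most $o(1)$. The steps tend to zero, so if $I$ has positive length it is crossed downward only finitely often. Hence $J(\theta_t)$ converges.

Now apply (6) on windows with $\sum\eta_t\in[1,2]$. The sum of $\eta_t\|\nabla J(\theta_t)\|^2$ over such a window tends to zero. Since $\nabla J$ is Lipschitz and $\|\theta_{t+1}-\theta_t\|\le C\eta_t$, it follows that $\nabla J(\theta_t)\to0$.

The iterates therefore eventually avoid the shell $R_0\le\|\theta\|\le R_0+1$. If they stay inside it, they converge to one stationary point. If they stay outside, then $\varepsilon(\theta_t)\to0$ by Lemma 1, and $\pi_t$ converges to one deterministic policy.

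In the next three parts we fix $\sigma$ and work on the event $\{\pi_t\to\sigma\}$. Constants may depend on the sample path. On this event $Z(\theta_t)\to0$ and $\|\theta_t\|\to\infty$, so $\sum_th_t=\infty$ by (5).

**Second part. $L(\theta_t)\asymp Z(\theta_t)\asymp1/T_t$.**

Let $f=L/Z$. By (4), Lemma 2 applies to $f$ with $\mathcal O=\{Z\le1\}$. By Lemma 1, for large $t$,
$$
\langle\nabla f,\nabla J\rangle=-\frac{\|\nabla J\|^2}{Z}-f\,\frac{\langle\nabla Z,\nabla J\rangle}{Z}\le-(c-C|f|)\,\varepsilon ,
$$
with deterministic $c,C$. Put $f_0=c/(2C)$. By (6), during any late stay in the band $|f|\le f_0$,
$$
f(\theta_n)-f(\theta_k)\le-\tfrac c4H_{k,n}+o(1).
$$
Suppose that $f(\theta_k)\le f_0/2$ at a sufficiently late time. Then $f$ falls below $-f_0$, and stays below $-f_0/2$ afterwards.

Lemma 2 applies to $\log|L|$ with $\mathcal O=\{Z\le1,\ |f|\ge f_0/2\}$, and
$$
\langle\nabla\log|L|,\nabla J\rangle=-\|\nabla J\|^2/L .
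$$
When $f\le-f_0/2$, this is at least $c\varepsilon$. By (6), $|L(\theta_t)|\to\infty$, which is impossible. So eventually $f>f_0/2$, that is, $L\asymp Z$.

The same identity and (6) now give, for $n>k\ge t_0$,
$$
cH_{k,n}-1\le\log\frac{L(\theta_k)}{L(\theta_n)}\le CH_{k,n}+1 .
$$
Since $\eta_kL(\theta_k)\asymp h_k$,
$$
c\sum_{t_0\le k<n}h_ke^{-CH_{k,n}}\le(T_n-T_{t_0})L(\theta_n)\le C\sum_{t_0\le k<n}h_ke^{-cH_{k,n}} .
$$
Both sums are Riemann sums of decaying exponentials, with bounded mesh and total length tending to infinity. They are bounded above and away from zero, which proves the claim.

**Third part. $\theta_t/\log T_t$ converges.**

Define
$$
\tau_t=\log T_t,\quad \omega_t=\frac{\eta_t}{T_t},\quad w_t=T_t\,e(\theta_t),\quad \alpha_t=T_tL(\theta_t),\quad g_t=T_t\nabla J(\theta_t),\quad y_t=\frac{\theta_t}{\tau_t}.
$$
Then $\omega_t\asymp1/t$ and $\tau_{t+1}-\tau_t=\omega_t+O(\omega_t^2)$. By the second part, $h_t\asymp\omega_t$. Together with (5), this shows that $w_t,\alpha_t,g_t,y_t$ are bounded and that $\sum_jw_{t,j}$ is bounded away from zero. By (4),
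$$
g_t=\sum_j\lambda_{t,j}z_j,\qquad\lambda_{t,j}=w_{t,j}\big(\Delta_j+O(1/T_t)\big),\qquad\sum_j\lambda_{t,j}=\alpha_t+O(1/T_t). \tag{7}
$$

Write $\theta_{t+1}-\theta_t=\omega_tg_t+\xi_t$, where $\mathbb E_t\xi_t=0$. By (2),
$$
\sum_t\mathbb E_t\|\theta_{t+1}-\theta_t\|^2\le C\sum_t\eta_t\omega_t<\infty .
$$
Hence the squared steps are summable. Also, a martingale converges where its predictable quadratic variation is finite, so sums of the $\xi_t$ with bounded adapted coefficients converge.

Write $\doteq$ for equality up to the terms of an almost surely convergent series. Taylor expansion gives
$$
\alpha_{t+1}-\alpha_t\doteq\omega_t(\alpha_t-\|g_t\|^2),\qquad y_{t+1}-y_t\doteq\frac{\omega_t}{\tau_t}(g_t-y_t),\qquad w_{t+1}-w_t\doteq O(\omega_t). \tag{8}
$$

We use the following elementary fact twice.

> (∗) Suppose a sequence has increments $\doteq O(c_t)$, where $c_t>0$ and $\sum_t c_t=\infty$. For every neighborhood of any of its limit points, the sum of $c_t$ over the times spent in that neighborhood is infinite.

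Indeed, either the sequence eventually stays in the neighborhood, or it travels infinitely often from near the limit point to the outside. Each late trip uses a sum of $c_t$ that is bounded below.

We have $\langle y_t,z_j\rangle=1-(\log w_{t,j})/\tau_t$, and $w\log w$ is bounded on bounded sets. So (7) gives $\langle y_t,g_t\rangle=\alpha_t+O(1/\tau_t)$. Consider the bounded sequence
$$
\Psi_t=\tfrac12\|y_t\|^2+\alpha_t/\tau_t .
$$
Since $\sum_t\omega_t/\tau_t^2<\infty$, the expansions behind (8) yield
$$
\Psi_{t+1}-\Psi_t\doteq\frac{\omega_t}{\tau_t}\Big(\langle y_t,g_t\rangle-\|y_t\|^2+\alpha_t-\|g_t\|^2\Big)\doteq-\frac{\omega_t}{\tau_t}\|g_t-y_t\|^2 .
$$
Therefore
$$
\sum_t\frac{\omega_t}{\tau_t}\|g_t-y_t\|^2<\infty,\qquad\text{whereas}\qquad\sum_t\frac{\omega_t}{\tau_t}=\infty. \tag{9}
$$

Let $v$ be a limit point of $y_t$. Then $\min_j\langle v,z_j\rangle=1$. Let $B$ be the set of minimizers. When $y_t$ is close to $v$, we have $w_{t,j}\le T_t^{-c}$ for $j\notin B$, so $g_t$ is within $o(1)$ of $\operatorname{span}\{z_j:j\in B\}$.

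If $v$ were outside this span, then $\|g_t-y_t\|$ would be bounded below at all late times when $y_t$ is near $v$. By (∗), this contradicts (9). So $v$ lies in the span, and is therefore determined by $B$. There are only finitely many such points, and the increments of $y_t$ tend to zero. Hence $y_t\to v$.

**Fourth part. $w_t$ converges.**

We may fix one of the finitely many possible $v$. Write $v=\sum_{j\in B}\lambda_j^*z_j$, so that $\|v\|^2=\sum_{j\in B}\lambda^*_j$. By (7),
$$
\theta_t=\sum_{j\in B}\Big(\sum_{i<t}\omega_i\lambda_{i,j}\Big)z_j+\text{a convergent sequence}. \tag{10}
$$
Divide by $\tau_t$. By (N2), the $z_j$ with $j\in B$ are independent and $\lambda_j^*\ne0$. So $\lambda^*_j$ has the sign of $\Delta_j$. Define $w^*_j=\lambda^*_j/\Delta_j>0$ for $j\in B$, and $w^*_j=0$ otherwise. Then
$$
g_t-v=\sum_{j\in B}\Delta_j(w_{t,j}-w_j^*)z_j+O(T_t^{-c}). \tag{11}
$$

The second Lyapunov function is
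$$
U_t=\alpha_t+\langle v,\theta_t\rangle-\tau_t\|v\|^2=\alpha_t-\sum_{j\in B}\lambda_j^*\log w_{t,j}.
$$
By (7), $\langle v,g_t\rangle=\alpha_t+O(T_t^{-c})$. Hence
$$
U_{t+1}-U_t\doteq\omega_t\big(\alpha_t-\|g_t\|^2+\langle v,g_t\rangle-\|v\|^2\big)\doteq-\omega_t\|g_t-v\|^2 .
$$
Since $y_t\to v$, we have $U_t=o(\tau_t)$. So $g_t\to v$ along a subsequence. Along it, $w_t\to w^*$ by (11), and $U_t$ is bounded.

It follows that $\sum_t\omega_t\|g_t-v\|^2<\infty$. By (∗), (8) and (11), $w_t\to w^*$. Consequently $\alpha_t\to\|v\|^2$.

The sequence $\theta_t-\tau_tv$ also converges. Its inner product with $z_j$ is $-\log w_{t,j}$ for $j\in B$, and its component orthogonal to these vectors converges by (10).

Suppose that $\Delta_j>0$ for all $j\in B$. Then all $\lambda_j^*>0$, so $v$ satisfies the Karush–Kuhn–Tucker (KKT) conditions in Definition 1. In this case $v=u_\sigma$, the policy $\sigma$ is stable, and (iii) holds.

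**Fifth part. All other limits have probability zero.**

Let $\theta^*$ be a stationary point that is not a local maximizer. By (N3), it is a hyperbolic zero of $\nabla J$ with an unstable direction. Apply Lemma 6 with $X_t=\theta_t$ and with $\eta_t$ in the role of $\omega_t$. Its noise condition holds because the vectors $\nabla\log\pi_{\theta^*}(a|s)$ span $\mathbb R^d$, and near $\theta^*$ each pair is sampled with $q_t\ge q_0$ with probability bounded below. So $\Pr(\theta_t\to\theta^*)=0$.

Next, fix $\sigma$, $v$, $B$ and $w^*$ as in the fourth part, with $\Delta_j<0$ for some $j\in B$. Let $X_t=(w_t,1/T_t)$ and $X^*=(w^*,0)$. Define a smooth vector field in the variables $(w,\rho)$ near $X^*$ by
$$
F_j=w_j\Big(1-\sum_i\langle z_j,z_i\rangle\,w_i\,\partial_i\Lambda(\rho w)\Big),\qquad F_\rho=-\rho. \tag{12}
$$
It vanishes at $X^*$. We have $w_{t+1,j}=w_{t,j}(1+\omega_t)e^{-\eta_t\langle\hat g_t,z_j\rangle}$, and $\varepsilon(\theta_t)\le C/T_t$ when $X_t$ is near $X^*$. So (2) gives the first three conditions of Lemma 6.

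The Jacobian at $X^*$ is block triangular. The coordinates $j\notin B$ contribute eigenvalues $1-\langle v,z_j\rangle<0$, and $\rho$ contributes $-1$. The subspace $\mathbb R^B\times\{0\}$ is invariant. On it, the Jacobian is $-\operatorname{diag}(w^*)G_B\operatorname{diag}(\Delta)$, which is similar to
$$
-G_B^{1/2}\operatorname{diag}(\lambda^*)\,G_B^{1/2}.
$$
By Sylvester's law of inertia, this matrix is nonsingular and has one positive eigenvalue for each $j\in B$ with $\Delta_j<0$. So $X^*$ is hyperbolic, with a nontrivial unstable subspace contained in $\mathbb R^B\times\{0\}$. Let $\Pi$ be the projection in Lemma 6.

The vectors $k_i=((w_j^*\langle z_i,z_j\rangle)_j,0)$, for $i\in B$, span $\mathbb R^B\times\{0\}$. So $\Pi k_i\ne0$ for some $i\in B$. Near $X^*$, deviation $i$ is sampled with $q_t\ge q_0$ with probability at least $c/T_t$. In that case
$$
X_{t+1}-X_t=\eta_tq_t\big(k_i+O(\|X_t-X^*\|+\eta_t)\big).
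$$
Thus $\mathbb E_t\|\Pi(X_{t+1}-X_t)\|^2\ge c\eta_t\omega_t$ near $X^*$ for large $t$. Lemma 6 gives $\Pr(w_t\to w^*)=0$. This proves (i) and (iii).

**Sixth part. Each remaining limit has positive probability.**

For stable policies this is Theorem 3, whose proof does not use Theorem 1. Let $\theta^*$ be a local maximizer. By (N3), we can choose $\delta>0$ such that
$$
\langle\theta-\theta^*,\nabla J(\theta)\rangle\le-c\|\theta-\theta^*\|^2\qquad\text{for }\|\theta-\theta^*\|\le2\delta .
$$

The function $\theta\mapsto\max_{s,a}\log\big(\pi_{\theta^*}(a|s)/\pi_\theta(a|s)\big)$ is convex, zero at $\theta^*$ and positive elsewhere. So it is at least some $c_\delta>0$ when $\|\theta-\theta^*\|\ge\delta$. By concavity of $\log\pi_\theta(a|s)$, the maximizing pair satisfies
$$
\langle\nabla\log\pi_\theta(a|s),\theta^*-\theta\rangle\ge c_\delta .
$$
For large $t$, sampling this pair with $q_t\ge q_0$ decreases $\|\theta_t-\theta^*\|^2$ by at least $q_0c_\delta\eta_t$. Since $\sum_t\eta_t=\infty$, there are arbitrarily large $t$ with $\Pr(\|\theta_t-\theta^*\|<\delta)>0$.

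To leave the ball of radius $2\delta$ after such a time, the iterates must cross the shell between radii $\delta$ and $2\delta$. During the crossing, the martingale part of $\|\theta_i-\theta^*\|^2$ must gain at least $2\delta^2+c\delta^2\sum\eta_i$. By Lemma 5 with $h_i=\eta_i$, this has conditional probability below $1/2$ when $t$ is large. If the iterates never leave the ball, they converge to $\theta^*$ by the first part. ∎

### A.3 Proof of Corollary 1

The first statement follows from Theorem 1(i) and (ii).

Suppose that the features preserve order. For the vector $v$ associated with $\theta$,
$$
\langle v,\nabla J(\theta)\rangle=\sum_s\nu^{\pi_\theta}(s)\operatorname{Cov}_{a\sim\pi_\theta(\cdot|s)}\big(\langle v,x(s,a)\rangle,\,Q^{\pi_\theta}(s,a)\big).
$$
This is positive unless $Q^{\pi_\theta}(s,\cdot)$ is constant in every state. In that case all policies would have the same value function, contradicting (N1). So the possible limits are exactly the stable policies. By (N1), condition (1) says that no $\sigma\ne\pi^*$ is stable. ∎

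### A.4 Proof of Theorem 2

The first four parts of Appendix A.2 apply to every trajectory of the flow, with sums replaced by integrals and with no noise terms. In the time variable $\tau=\log T$, the curve $X=(Te(\theta),1/T)$ solves $dX/d\tau=F(X)$ exactly, with $F$ as in (12).

**First part. Other limits attract null sets.** For a stationary point with an unstable direction, this follows from the stable manifold theorem.

Now let $X^*$ be an unstable equilibrium from the fifth part. Let $\varphi$ be the function in the proof of Lemma 6, whose zero set is the local stable manifold. A trajectory with $X\to X^*$ satisfies $\varphi(Te(\theta),1/T)=0$ for all large integers $T$.

For fixed $T$, the derivative of the left side in the direction $z_i$ is close to $-\Pi k_i\neq0$, as long as $X$ is close to $X^*$. So these solutions $\theta$ form a null set. The flow maps are diffeomorphisms, so the corresponding initializations form a countable union of null sets.

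**Second part. The listed limits attract open sets.** Local maximizers are sinks by (N3).

For a stable $\sigma$, take $v=u_\sigma$. Its coefficients are positive by the KKT conditions and (N2). The Jacobian computation then shows that $X^*$ is a sink. Choose $\chi$ with $\langle\chi,z_j\rangle=-\log w_j^*$ for $j\in B$. For large $T$, every $\theta$ near $u_\sigma\log T+\chi$ puts $X$ in the basin of this sink. ∎

## B Proofs for Constant Learning Rates (Section 4)

### B.1 Proof of Theorem 3

Let $B$ be the set of support vectors, and write $u=u_\sigma=\sum_{j\in B}\lambda_jz_j$. By the KKT conditions and (N2), $\lambda_j>0$. By stability, $\Delta_j>0$ for $j\in B$.

**First part. For every integer $R\ge1$, there is a time $t_0$ with $\Pr(\|\theta_{t_0}-Ru\|^2\le CR)>0$, where $C$ does not depend on $R$.**

Fix a large constant $C_1$. Suppose that the smallest margin, attained by a deviation $i$ at state $s$, is below $R-C_1$. The vector $\psi=\nabla\log\pi_\theta(\sigma(s)|s)=\sum_{j\text{ at }s}\pi_\theta(j)z_j$ satisfies $\|\psi\|\le C\pi_\theta(i)$. Since $xe^{-x}\le1$, we have $\pi_\theta(j)(m_j-m_i)\le\pi_\theta(i)$. Therefore
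$$
\langle\psi,Ru-\theta\rangle\ge\sum_{j\text{ at }s}\pi_\theta(j)(R-m_j)\ge(C_1-K)\,\pi_\theta(i).
$$
For large $C_1$, sampling $(s,\sigma(s))$ with $q_t\ge q_0$ thus decreases $\|\theta_t-Ru\|^2$ by at least $q_0\eta_t\pi_t(i)$.

Under such samples the iterates stay bounded, so $\pi_t(i)$ is bounded below. After boundedly many of them, all margins are at least $R-C_1$. At that time $\langle\theta-Ru,u\rangle\ge-C_1\|u\|^2$, and so
$$
\|\theta-(R+1)u\|^2\le\|\theta-Ru\|^2+(2C_1+1)\|u\|^2 .
$$
Induction from $R=0$ proves the claim.

**Second part. From such a point, $\pi_t\to\sigma$ with probability $1-O(1/R)$.**

Restart the clock by setting $T_t=e^R+\sum_{t_0\le i<t}\eta_i$. Put $\tau_t=\log T_t$, $\omega_t=\eta_t/T_t$, $\chi_t=\theta_t-\tau_tu$ and $\chi_{t,j}=\langle\chi_t,z_j\rangle$.

Choose $\iota\in(0,1/3)$ with $\kappa(\sigma,j)\ge1+2\iota$ for all $j\notin B$. Let $\delta=\iota/\max_j\|z_j\|$, and stop when $\|\chi_t\|\ge\delta\tau_t$.

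Before stopping, $T_te_j=e^{-\chi_{t,j}}\le T_t^{\iota}$ for $j\in B$, and $T_te_j\le T_t^{-\iota}$ for $j\notin B$. By (2) and (4),
$$
\mathbb E_t\|\chi_{t+1}\|^2-\|\chi_t\|^2\le\omega_t\Big(C+\sum_{j\in B}\big[2\chi_{t,j}(\Delta_je^{-\chi_{t,j}}-\lambda_j)+Ce^{-\chi_{t,j}}\big]\Big).
$$
Each bracket is bounded above as a function of $\chi_{t,j}\in\mathbb R$, because $\Delta_j,\lambda_j>0$. So the right side is at most $C_2(\tau_{t+1}-\tau_t)$, with $C_2$ independent of $R$.

It follows that $\|\chi_t\|^2/\tau_t^2+C_2/\tau_t$, stopped as above, is a nonnegative supermartingale. Its initial value is $O(1/R)$, so the probability of ever stopping is $O(1/R)$. If we never stop, all margins are at least $(1-\iota)\tau_t\to\infty$. ∎

### B.2 Proof of Theorem 4

**First part. The instance.**

The actions are $0,\dots,4$, with deterministic rewards $1\ge r_1>r_0>r_2>r_3>r_4>0$. Let $x(0)=0$ and $x(j)=-z_j$, where $z_j=\bar z_j+p$ and
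$$
\bar z_1=(4,-2,3,1),\quad\bar z_2=(5,-3,4,1),\quad\bar z_3=(3,0,0,1),\quad\bar z_4=(-3,0,0,1),
$$
$$
p=(0,\,-3\rho-4\rho^2,\,-2\rho-3\rho^2,\,0).
$$
Here $\rho>0$ is a small constant. The $z_j$ form a basis of $\mathbb R^4$. So the rewards are affine in the features, there are no stationary points, and the margins $m_1,\dots,m_4$ of action $0$ serve as coordinates.

The table lists the rates at which these margins change when $\theta$ moves in a given direction. The last row is exact, and the others hold up to $O(\rho)$.

| Direction | Rates of $(m_1,m_2,m_3,m_4)$ |
|---|---|
| $-z_1$ | $(-30,-39,-13,11)$ |
| $z_2$ | $(39,51,16,-14)$ |
| $-4z_1+3z_2$ | $(-3,-3,-4,2)$ |
| $z_3$ | $(13,16,10,-8)$ |
| $z_4$ | $(-11,-14,-8,10)$ |
| $(z_3+z_4)/2$ | $(1+\lVert p\rVert^2)\mathbf 1+(-\rho^2,\rho,0,0)$ |

Once $\rho$ is fixed, we perturb the features slightly so that (N2) holds. This preserves every strict inequality and approximate value used below.

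In a bandit satisfying (N2), the KKT conditions identify the support vectors of an action $a$. They are the actions with positive weight in the point of $\operatorname{conv}\{x(b):b\ne a\}$ nearest to $x(a)$. We now check (1).

- *Action 0.* By the last row, the minimum-norm solution of the constraints $j=2,3,4$ is a multiple of $z_3+z_4$, and it violates constraint 1. So action 1 is a support vector.
- *Action 2.* We have $\langle z_2-z_1,y-z_1\rangle<0$ for $y\in\{0,z_3,z_4\}$. So the nearest point is $x(1)$.
- *Action 3.* The point $x(3)$ is closer to $x(0)$ than to $x(4)$. So some action other than 4 is a support vector, and every such action is better.
- *Action 4.* Every other action is better.

**Second part. An ideal spiral.**

Let $\Delta_j=r_0-r_j$. For $(a,a',b,b')=(1,2,3,4)$ or $(3,4,1,2)$, an *ideal leg of size $R$* is the following path.

1. Start with $m_a=m_b=m_{b'}=m$ and $m_{a'}=m+R$.
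2. Move along $\Delta_az_a$ until $m_{a'}=m_a$.
3. Move along the positive combination of $\Delta_az_a$ and $\Delta_{a'}z_{a'}$ that keeps $m_a=m_{a'}$, until $m_b$ equals them.

The endpoint is the start of a leg of the other type, with some size $R'$ and smallest margin $m'$. Up to factors $1+O(\rho)$, the table gives
$$
(1,2,3,4):\ \ R'=14R,\ \ m'-m=-9R;\qquad\quad(3,4,1,2):\ \ R'=\frac R{6\rho},\ \ m'-m=\frac R{6\rho^2}. \tag{13}
$$
Indeed, the two segments last $R/9$ and $17R/9$ in the first case, and $R/18$ and $R/(6\rho^2)$ in the second.

In both cases, the first segment increases $m_b-m_a$ and $m_{b'}-m_a$. On the second segment, $m_{b'}-m_a\ge R/4$. The smallest margin is monotone along each leg.

**Third part. Noise switches from one leg to the next.**

Fix $\eta>0$. Constants may now depend on $\eta$ unless we say otherwise. Let $h_t=1-\pi_t(0)$, and measure time by the *exposure* $\sum_th_t$.

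The total exposure is almost surely infinite. Otherwise $\theta_t$ would converge by (2), and $h_t$ would be bounded below.

The increments of $\theta_t$ are bounded, have second moment $O(h_t)$, and satisfy
$$
\mathbb E_t[\theta_{t+1}-\theta_t]=\eta\sum_{j=1}^4\pi_t(j)\Delta_jz_j+O(h_t^2). \tag{14}
$$
Call $\ell=\min(m_a,m_{a'})-m_b$ the *lead* of $b$.

**Lemma 3.** For every $D>0$, there is a $p_D>0$ such that the following holds for large $R$. Suppose that all margins are at least $R/2$, that $m_{b'}-m_b\ge R^{0.9}$, and that $\ell\ge-D$. Then with probability at least $p_D$, the lead reaches $R^{0.8}$ within exposure $CR^{0.8}$.

*Proof.* Within this exposure, the expected path length is $O(R^{0.8})$. So with probability $1-o(1)$, both $h_t$ and $\pi_t(b')/h_t$ remain $o(1)$.

Let $D'$ be a large constant. While $\ell\ge D'$, action $b$ dominates the sum in (14). By the table, both $m_a-m_b$ and $m_{a'}-m_b$ then have drift at least $ch_t$. Suppose that $\ell$ starts at $2D'$ or more. The exponential supermartingale from the proof of Lemma 5 shows that, with probability at least $1-2e^{-cD'}-o(1)\ge1/2$, both gaps stay above $D'$ plus a constant times the elapsed exposure.

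It therefore suffices to reach $\ell\ge2D'$ within bounded exposure and bounded distance, with probability bounded below.

*Case $b=1$.* Consider the event that the next $M$ nonzero actions are all 1, each arriving within exposure $1/M$ of the previous one. On this event, the samples of action 0 move $\theta$ by $O(1)$ in total, uniformly in $M$. Each sample of action 1 moves $\theta$ by $-\eta r_1z_1+o(1)$, which increases the lead by a constant. So $\pi_t(1)/h_t$ stays bounded below, and for fixed $M$ the event has probability bounded below. A large constant $M$ gives $\ell\ge2D'$.

*Case $b=3$.* Consider the event that only action 0 is sampled for exposure $M$. It has probability at least $e^{-2(M+1)}$. Put $P_j=\pi_t(j)/h_t$ and $\bar g=\sum_jP_jz_j$. Each step equals $\eta r_0h_t\bar g$, and changes $\log P_3$ by $\eta r_0h_t\langle\bar g-z_3,\bar g\rangle+O(h_t^2)$. By the table,
$$
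\langle\bar g-z_3,\bar g\rangle\ge\langle\bar g-z_3,z_3\rangle\ge2(P_1+P_2)-19P_4 .
$$
This is bounded below by a positive constant while $\ell<2D'$. But $\log P_3$ starts above $-D-\log4$ and cannot exceed zero. So $\ell$ reaches $2D'$ if $M$ is a large enough constant. ∎

**Fourth part. The iterates follow one leg.**

Fix a small $\delta_0>0$. An *$R$-configuration* for $(a,a',b,b')$ is a parameter with
$$
m_{a'}-m_a=R,\qquad m_b-m_a,\ m_{b'}-m_a\in[R^{0.7},\delta_0R].
$$
Its ideal leg is the one that starts with the same $m_a$ and $m_{a'}$.

**Lemma 4.** Start from an $R$-configuration whose ideal leg keeps all margins at least $R$. With probability $1-O(R^{-1/3})$, the margins stay within $C_0\delta_0R$ of the ideal leg until they reach a configuration for $(b,b',a,a')$ within $C_0\delta_0R$ of its endpoint. The constant $C_0$ depends only on the instance.

*Proof.* Let $n_j(t)=\sum_{i<t}\pi_i(j)$, counted from the start. Parametrize the ideal leg by exposure, through $d\theta=\eta\sum_j\Delta_jz_j\,dn_j$, and let $C_1R$ be twice its total exposure.

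Stop if the exposure reaches $C_1R$, or if the margins leave the tube of radius $C_0\delta_0R$ around the ideal leg. Before stopping, all margins exceed $R/2$. By (14) and Kolmogorov's maximal inequality, with probability $1-O(R^{-1/3})$,
$$
\theta_t=\theta_{\rm start}+\eta\sum_j\Delta_jn_j(t)z_j+O(R^{2/3}) \tag{15}
$$
up to the stopping time.

*First segment.* As long as the other three margins exceed $m_a+\sqrt R$, their $n_j$ sum to at most one. By (15), $\theta_t$ moves along $\Delta_az_a$ up to an error $O(R^{2/3})$. This direction increases $m_b-m_a$ and $m_{b'}-m_a$, which start at $R^{0.7}$ or more. So the first gap to fall to $\sqrt R$ is $m_{a'}-m_a$. This happens within $2\delta_0R$ of the corner of the ideal leg.

*Second segment.* Continue until $\ell\ge R^{0.8}$, now stopping on exit from the tube around the second segment. In this tube $m_{b'}-m_a\ge R/5$, so $n_{b'}=O(1)$.

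Choose $\delta_1>0$ much smaller than $\delta_0$, depending on $\eta$, and then choose $D$ with $C_1e^{-D}\le\delta_1$. Whenever $\ell\ge-D$ and no attempt is running, start an *attempt* lasting exposure $CR^{0.8}$.

By Lemma 3, each attempt ends the segment with conditional probability at least $p_D$. So, except with probability $(1-p_D)^{\lfloor R^{0.1}\rfloor}$, at most $R^{0.1}$ attempts are started. Outside attempts, $\pi_t(b)\le e^{-D}h_t$. Hence
$$
n_b\le\delta_1R+O(R^{0.9}).
$$

During any stretch with $m_{a'}-m_a>D$, the quantity $n_{a'}$ grows by at most $\delta_1R$, while motion along $\Delta_az_a$ decreases this gap. The same holds with $a$ and $a'$ exchanged. By (15), $|m_a-m_{a'}|=O(\delta_1R)$ throughout the segment.

Substituting this into (15) fixes the proportion between the increments of $n_a$ and $n_{a'}$, up to additive errors $O(\delta_1R)$. So, as a function of exposure, the displacement agrees with that of the ideal second segment up to $O(\delta_1R)$.

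Along the ideal segment and its continuation, $\ell$ increases linearly and is zero at the endpoint. Therefore $\ell$ reaches $R^{0.8}$ within $C_0\delta_0R$ of the endpoint, before either stopping rule applies, for a suitable $C_0$ and small $\delta_0$.

At that time, $m_a-m_b$ and $m_{a'}-m_b$ lie between $R^{0.8}$ and $O(\delta_1R)$. By (13), $R'=m_{b'}-m_b$ satisfies $R\le R'\le CR$. This is an $R'$-configuration for $(b,b',a,a')$. ∎

**Fifth part. Iteration.**

Start in an $R$-configuration for $(1,2,3,4)$ with $m_1\ge30R$ and $R$ large. The set of such parameters has nonempty interior. For small $\rho$ and $\delta_0$, Lemma 4 and (13) give the following.

- The first leg ends with $R'\in[13R,15R]$ and smallest margin at least $20R\ge R'$.
- The second leg ends with $R''\in[R'/(7\rho),R'/(5\rho)]$ and $m_1\ge R'/(7\rho^2)\ge30R''$.

So the construction repeats. The sizes grow geometrically, and the failure probabilities sum to $O(R^{-1/3})\le\delta$.

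If no leg fails, all margins tend to infinity, so $\pi_t(0)\to1$. Each leg of the first type adds a constant multiple of its size to $\sum_t\pi_t(1)$. By the conditional Borel–Cantelli lemma, action 1 is sampled infinitely often. ∎

## C Proofs for Feature Sensitivity and Ensemble Methods (Section 5)

**Proof of Theorem 5.** Apply (N2) to an action on a facet of the convex hull, with $v$ the outer normal. It shows that the features on each facet are affinely independent, so the hull is simplicial.

A polytope of dimension $d\ge3$ that is both simple and simplicial is a simplex [16]. Hence some vertex $x(a)$ has more than $d$ neighbors. By (N2), action $a$ has at most $d$ support vectors, so some neighbor $x(b)$ is not one of them.

Take a linear functional maximized exactly on the edge $[x(a),x(b)]$, which contains no other feature. Perturb it so that $b$ is best and $a$ is second best, and rescale its values affinely into $(0,1)$. These are open conditions. The only improving deviation from $a$ is then $b$, so $a$ is stable. Now apply Theorem 3. ∎

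**Proof of Theorem 6.** Almost surely, the features are affinely independent and Assumption 2 holds. Every action is then representable, and $p$ is the probability of (1).

**First part. Upper bound.** Let $n=K-1$, let $a$ be the second-best action, and let $B$ be its set of support vectors. Condition (1) requires $B$ to contain the best action. By exchangeability, $p\le\mathbb E|B|/n$.

Fix $k+1\ge2$ actions other than $a$. They can form $B$ only if the projection of $x(a)$ onto the affine hull of their features lies in the corresponding simplex. Given their features, this projection is Gaussian with density at most one. So the probability is at most the expected volume of the simplex.

The Gram matrix of the edges from one vertex is Wishart with $d$ degrees of freedom and scale $I+\mathbf 1\mathbf 1^\top$. Its expected determinant is $(k+1)\,d(d-1)\cdots(d-k+1)$ [17]. Hence
$$
\Pr(|B|=k+1)\le\binom n{k+1}\frac{\sqrt{k+1}\;d^{k/2}}{k!}\le n\Big(\frac{e^2n\sqrt d}{k^2}\Big)^k .
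$$
For $k\ge k_0=\lceil2e\sqrt n\,d^{1/4}\rceil$, this is at most $n4^{-k}$. So $\mathbb E|B|\le k_0+2n^24^{-k_0}\le C\sqrt n\,d^{1/4}$, which gives the upper bound.

**Second part. Lower bound.** Let $W$ be the centered Gram matrix of the features, viewed as an operator on $\mathbf 1^\perp\subset\mathbb R^K$. Let $f_a$ be the $a$-th standard basis vector minus $\mathbf 1/K$.

Put $c=W^{-1}f_a$ and $v=\sum_bc_bx(b)$. Then $\langle v,x(a)-x(b)\rangle=1$ for all $b\ne a$, and
$$
v=\sum_{b\ne a}(-c_b)\big(x(a)-x(b)\big),\qquad c_b=f_b^\top W^{-1}f_a .
$$
So if $f_b^\top W^{-1}f_a<0$ for all $a\ne b$, then every deviation is a support vector and (1) holds.

The operator $W$ is standard Wishart in dimension $K-1$ with $d$ degrees of freedom. For fixed $y\ne0$ in $\mathbf 1^\perp$, the ratio $\|y\|^2/(y^\top W^{-1}y)$ is chi-squared with $N=d-K+2$ degrees of freedom [17]. Taking $y=f_a\pm f_b$ gives
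$$
4f_b^\top W^{-1}f_a=\frac{2-4/K}{Y}-\frac2{Y'}
$$
for two such variables $Y$ and $Y'$. This is negative when both lie in $[(1-1/K)N,(1+1/K)N]$. Each leaves that interval with probability at most $2e^{-N/(8K^2)}$. A union bound over pairs finishes the proof. ∎

**Proof of Corollary 2.** The objective increases along the flow, and Theorem 2 applies to a dense set of initializations. So $\sup J$ is the largest value among the finitely many local maximizers and stable policies. By Theorem 1(ii), one run converges to this value with some probability $p_0>0$. Take $\lceil p_0^{-1}\log(1/\delta)\rceil$ independent runs. ∎

## D Miscellaneous Supporting Results

In both lemmas, $\eta_t=\eta t^{-\beta}$ with $\beta\in(0,1)$.

**Lemma 5.** Let $\zeta_t$ be martingale differences with $|\zeta_t|\le C\eta_t$ and $\mathbb E_t\zeta_t^2\le C\eta_th_t$, where $h_t\ge0$ is $\mathcal F_t$-measurable. For each $\delta>0$ there is a $c>0$ such that
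$$
\Pr\Big(\exists\,n>k\ge t:\ \Big|\sum_{k\le i<n}\zeta_i\Big|>\delta\Big(1+\sum_{k\le i<n}h_i\Big)\ \Big|\ \mathcal F_t\Big)\le2\sum_{k\ge t}e^{-c/\eta_k}.
$$
The right side tends to zero as $t\to\infty$.

*Proof.* Fix $k$ and put $\lambda=\min(1,\delta)/(C\eta_k)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_ie^{\pm\lambda\zeta_i}\le e^{\lambda\delta h_i}$ for all $i\ge k$. So $\exp\big(\lambda\sum_{k\le i<n}(\pm\zeta_i-\delta h_i)\big)$ is a nonnegative supermartingale in $n$. It ever exceeds $e^{\lambda\delta}$ with probability at most $e^{-\lambda\delta}$. Sum over the two signs and over $k$. ∎

**Lemma 6** (Avoidance of unstable equilibria). Let $X^*$ be a hyperbolic zero of a smooth vector field $F$, with unstable subspace $E^u\ne\{0\}$. Let $\Pi$ be the projection onto $E^u$ along the stable subspace, and let $\omega_t\ge c/t$ be deterministic. Suppose that an adapted process $X_t$ has increments $D_t=X_{t+1}-X_t$ satisfying
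$$
\|D_t\|\le C\eta_t,\qquad\mathbb E_tD_t=\omega_tF(X_t)+O(\omega_t\eta_t),
$$
$$
\mathbb E_t\|D_t\|^2\le C\omega_t\eta_t,\qquad\mathbb E_t\|\Pi D_t\|^2\ge c\,\omega_t\eta_t,
$$
whenever $t$ is large and $X_t$ is near $X^*$. Then $\Pr(X_t\to X^*)=0$.

*Proof.* By the stable manifold theorem, there is a smooth map $\varphi$ into $E^u$, defined near $X^*$, whose zero set is the local stable manifold and whose derivative at $X^*$ is $\Pi$. Invariance of the manifold gives
$$
D\varphi(X)F(X)=M(X)\varphi(X),
$$
where $M$ is continuous and $M(X^*)$ is the restriction of $DF(X^*)$ to $E^u$. Choose an inner product on $E^u$, and a small neighborhood $\mathcal N$ of $X^*$, such that $\langle y,M(X)y\rangle\ge c\|y\|^2$ for all $X\in\mathcal N$.

Let $Y_t=\varphi(X_t)$ and $D_t'=Y_{t+1}-Y_t$. If $\mathcal N$ is small, $X_t\in\mathcal N$ and $t$ is large, then
$$
\|D'_t\|\le C\eta_t,\qquad\mathbb E_tD'_t=\omega_tM(X_t)Y_t+O(\omega_t\eta_t),\qquad\mathbb E_t\|D'_t\|^2\asymp\omega_t\eta_t .
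$$

Fix a large $k$ and a small constant $\lambda>0$. For $t\ge k$, put
$$
W_t=\exp\big(-\lambda\|Y_t\|^2/\eta_k\big),\qquad S_t=\frac\lambda{\eta_k}\big(\|Y_{t+1}\|^2-\|Y_t\|^2\big).
$$
While $X_t\in\mathcal N$, we have $|S_t|\le1$ and
$$
\mathbb E_tS_t\ge c\lambda\frac{\omega_t}{\eta_k}\big(\|Y_t\|^2+\eta_t\big),\qquad\mathbb E_tS_t^2\le C\lambda^2\frac{\omega_t}{\eta_k}\big(\|Y_t\|^2+\eta_t\big).
$$
For a small $\lambda$ that does not depend on $k$, the inequality $e^{-S}\le1-S+S^2$ gives
$$
\mathbb E_tW_{t+1}\le W_t\exp(-c\,\omega_t\eta_t/\eta_k).
$$
The sum $\sum_{k\le t<2k}\omega_t\eta_t/\eta_k$ is bounded below uniformly in $k$. So there is a $p>0$ such that, for all $n\ge2k$,
$$
\mathbb E\big[W_n\,\mathbb 1\{X_k,\dots,X_n\in\mathcal N\}\,\big|\,\mathcal F_k\big]\le1-p .
$$

Let $\mathcal G_k$ be the event that $X_t\to X^*$ and $X_t\in\mathcal N$ for all $t\ge k$. On this event $W_n\to1$, so Fatou's lemma gives $\Pr(\mathcal G_k\mid\mathcal F_k)\le1-p$.

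The events $\mathcal G_k$ increase with $k$. Hence, for each fixed $k_0$, we have $\Pr(\mathcal G_{k_0}\mid\mathcal F_k)\le1-p$ for all large $k$. Lévy's zero–one law gives $\Pr(\mathcal G_{k_0})=0$. Taking the union over $k_0$ completes the proof. ∎
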